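\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FD}{\mathrm{FD}}
\newcommand{\hFD}{\widehat{\mathrm{FD}}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{Fr}}

\title{Counting the False Discoveries of Any Ranking Algorithm\\ Using Mirror Reruns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scientist who follows up the top $k$ variables of a ranking wants to know how many of them are null. Mirror and knockoff methods answer this question for a ranking that they build themselves from perturbed data. We show that it can be answered for the unaltered output of \emph{any} algorithm, with no assumption of symmetry, smoothness or stability. Our estimator reruns the algorithm polynomially many times. It tracks the realized number of false discoveries, up to the unavoidable ambiguity between zero coefficients and coefficients far below their standard errors. In a linear model with a fixed full-rank design, an error of $o(p)$ is attainable for every algorithm if and only if the average absolute partial correlation of the covariates tends to zero. For well-conditioned designs, the relative error vanishes for all lists longer than $p^{3/4+\delta}$, and no method can guarantee this for lists shorter than $p^{2/3}$. The method extends to linear and logistic models with $p>n$ and Gaussian covariates of known covariance, without sparsity. Consequently, every ranking can be given finite-sample false discovery rate control, and on lists of this length it asymptotically loses no power to an oracle that cuts the same ranking knowing the truth.
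\end{abstract}

\section{Introduction}

A regression analysis with many covariates often ends with a ranking. The ranking may come from the Lasso path, a stepwise search, a posterior distribution or a long cross-validated pipeline. Many of these procedures are discontinuous, and a small change in the data can change their output substantially. Few come with any statement about how many of the leading variables are spurious.

Let $\beta_1,\dots,\beta_p$ be the regression coefficients, and let $L_k$ be the set of the $k$ variables that an algorithm ranks highest. The number of false discoveries in this list is
\[
\FD(k)=\#\{j\in L_k:\beta_j=0\}.
\]
If the ranking is cut at a data-dependent position $\hat k$, the false discovery proportion (FDP) is $\FD(\hat k)/(\hat k\vee1)$, and the false discovery rate (FDR) is its mean. An oracle who knew $\beta$ would stop at the last $k$ with $\FD(k)\le qk$, where $q$ is the target level.

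Knockoffs (Barber and Cand\`es, 2015; Cand\`es et al., 2018) and data splitting (Dai et al., 2023) make the error estimable by changing the input to the algorithm. This changes the ranking and can cost power (Weinstein et al., 2023; Ke et al., 2024). Xing, Zhao and Liu (2023) introduced the Gaussian mirror, which reduces the disturbance by perturbing one covariate at a time; see also Guan et al.\ (2025). Their asymptotic theory assumes weak dependence, and mirror thresholds can fail badly under dependence (Zhang, 2026). In their Section~5, Xing et al.\ ask how many false discoveries a top-$k$ list contains and how uncertain that number is. For their own ranking, under a lower bound on the signals, they estimate $\E[\FD(k)]$, and they assess a bootstrap interval by simulation. Their work suggests two questions. Can the disturbance of the ranking be removed altogether? Is weak dependence a requirement of mirror statistics, or of the problem itself?

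The closest work on general algorithms is that of Luo, Fithian and Lei (2024). They resample one variable at a time and obtain an estimator of the FDR with nonnegative bias for any selection rule. Their target is an expectation, and for an unstable rule the realized FDP can be far from it. Conditional calibration (Fithian and Lei, 2022) controls the FDR, and Ahn et al.\ (2022) study nearly optimal finite-sample procedures in a Bayesian model with isotropic covariates. Neither counts the errors of a given list. Post hoc bounds (Goeman and Solari, 2011; Katsevich and Ramdas, 2020; Meah et al., 2023) do apply to the realized count, but they need not approach it for a general algorithm. Consistent estimates of the realized FDP are known for particular rankings, such as marginal $z$-scores with sparse signals (Fan et al., 2012) and Lasso statistics with independent Gaussian covariates (see Hidmi and Weinstein, 2026). We know of no such estimate for an arbitrary algorithm.

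In this paper we construct one, which we call the \emph{mirror audit}. A qualification is needed, because no method can distinguish a zero coefficient from a sufficiently small one. Let $\theta_j$ be $\beta_j$ in units of its standard error, fix a resolution $h\in(0,1]$, and put
\begin{equation}\label{eq:FDh}
\FD_h(k)=\sum_{j\in L_k}\min\{1,h^2/\theta_j^2\}.
\end{equation}
Each null variable contributes one to this sum, and a signal much larger than $h$ contributes almost nothing. We measure the error of an estimator by its distance to an interval,
\[
\Err(k)=\mathrm{dist}\big(\hFD(k),\,[\FD(k),\FD_h(k)]\big).
\]
Let $R$ be the correlation matrix of the ordinary least squares (OLS) coefficients. Theorem~\ref{thm:main} shows that for every full-rank design, every $\beta$ and every measurable algorithm,
\begin{equation}\label{eq:headline}
\E\,\Err(k)\le p^{o(1)}\,k^{1/2}\big(p\|R\|_{\Fr}\big)^{1/4},\qquad\text{provided that } h\sqrt{\log p}\to\infty .
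\end{equation}
The list being assessed is the one computed from the original data. Perturbed data are used only to assess it.

This answers both questions. Any ranking can be cut with finite-sample FDR control, and the cut comes asymptotically no earlier than the oracle's (Theorem~\ref{thm:fdr}). An error of $o(p)$ is possible for all algorithms exactly when $\sum_{j,l}|R_{jl}|=o(p^2)$, a condition of the same form as Assumption~2(a) of Xing et al.\ (Theorem~\ref{thm:iff}). We also show that the resolution $(\log p)^{-1/2}$ cannot be improved and that a polynomial lower limit on $k$ is necessary (Theorem~\ref{thm:lower}).

The construction borrows several ideas. Replacing the indicator of zero by a smooth peak is standard in estimating the proportion of null effects (Jin, 2008; Carpentier and Verzelen, 2019). Reruns with added noise are used by Oliveira et al.\ (2024) to estimate the risk of an arbitrary algorithm. Our update is the Kaczmarz, or Widrow--Hoff, step, analyzed with its usual quadratic potential (Cesa-Bianchi et al., 1996). The argument was motivated by the fact that a little extra information decorrelates an arbitrary posterior distribution (Montanari, 2008; Eldan, 2020).

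Section~2 develops the mirror audit for $p\le n$, and Section~3 carries it to high dimensions. Section~4 gives the error bound and the lower bounds. Section~5 derives confidence bounds and FDR control, and Section~6 discusses limitations. Proofs are in the Appendix.

\smallskip
{\bf Notations:} We write $|\cdot|$ for the Euclidean norm or the size of a set, and $\|\cdot\|_{\op}$ and $\|\cdot\|_{\Fr}$ for the operator and Frobenius norms. The $j$-th basis vector is $e_j$, the vector of ones is $\one$, and $\nabla\varphi$ is the Jacobian matrix of $\varphi$. Also $\log_+x=\max(\log x,0)$. An \emph{algorithm} is a measurable map from data sets to orderings of the variables, fixed before the data are seen. Its random seed, if it has one, is held fixed.

\section{The Mirror Audit Methodology for OLS}

\subsection{Mirror reruns}

Let $y=X\beta+\epsilon$, where $X\in\RR^{n\times p}$ is fixed and has rank $p$, $\epsilon\sim N(0,\sigma^2I_n)$, and $\sigma$ is known. Put $\Omega=(X^\top X)^{-1}$ and $D=\mathrm{diag}(\Omega_{jj}^{1/2})$, and let $\hat\beta$ be the OLS estimate. Then
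\[
Z=D^{-1}\hat\beta/\sigma\sim N(\theta,R),\qquad \theta=D^{-1}\beta/\sigma,\qquad R=D^{-1}\Omega D^{-1}.
\]
The residual $W=y-X\hat\beta$ is independent of $Z$, and $y=W+\sigma XDZ$. We hold $W$ fixed and write $L_k(z)$ for the list obtained from the response $W+\sigma XDz$. OLS only supplies coordinates here; the algorithm may use the data in any way.

Replacing $Z$ by $Z\pm aRe_j$ changes the inner product of $y$ with the $j$-th column of $X$ and with no other column. We call the two resulting runs of the algorithm \emph{mirror reruns}. The Gaussian shift formula gives, for any bounded measurable $\Phi$,
\begin{equation}\label{eq:shift0}
\E\big[e^{aZ_j-a^2/2}\,\Phi(Z-aRe_j)\big]=e^{a\theta_j}\,\E\,\Phi(Z).
\end{equation}
A mirror rerun therefore attaches the unknown weight $e^{a\theta_j}$ to the event that variable $j$ is listed. We will combine such weights to approximate the indicator of $\theta_j=0$.

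The method has two tuning constants $s,F\ge1$, which must satisfy the following condition.

\begin{assumption}\label{as:tune}
We have $\sum_j\min(1,\theta_j^2)\le s$, and either
\[
\text{(a)}\quad F\ge\|R\|_{\Fr},\qquad\text{or}\qquad\text{(b)}\quad F\ge\max\{\|R\|_{\op},(\theta^\top R\theta)^{1/2}\}.
\]
\end{assumption}

The \emph{default choice} $s=p$, $F=\|R\|_{\Fr}$ satisfies (a) for every $\beta$, so it assumes nothing. Version (b) takes advantage of sparse or bounded signals. Define
\begin{equation}\label{eq:const}
N=\sqrt{sF}+F,\qquad A=\max\Big\{\frac8h,\ 2\sqrt{\log_+(p/N)}\Big\},\qquad \Gamma=e^{11A/h}.
\end{equation}
Let $m$ be the smallest odd integer with $m\ge3A/h$, let $T_m$ be the Chebyshev polynomial of degree $m$, and set
\[
g(x)=\Big(\frac{T_m(u)}{mu}\Big)^2,\qquad u=\sinh\frac{x}{mh}.
\]

\begin{lemma}\label{lem:kernel}
Let $\mathcal A=\{2r/(mh):r\in\mathbb Z,\ |r|<m\}\subset[-2/h,2/h]$. There are real coefficients $c_a$ with
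\[
g(x)=\sum_{a\in\mathcal A}c_ae^{ax},\qquad \sum_{a\in\mathcal A}|c_a|\le e^{6A/h}.
\]
Moreover $g\ge0$, and $1-x^2/h^2\le g(x)\le\min(1,h^2/x^2)$ whenever $|x|\le2A$.
\end{lemma}

\subsection{From the expected count to the realized count}

Equation \eqref{eq:shift0} and Lemma~\ref{lem:kernel} yield a statistic with the same mean as $\sum_{j\in L_k}g(\theta_j)$. This is not enough. An algorithm could use remote decimal digits of the data to choose between a list of nulls and a list of signals. The mirror reruns would then report about $k/2$, while the true count is $0$ or $k$.

We therefore use the reruns to learn a vector of scores, one per variable, and we add up the scores of the variables actually listed. The score vector need not be close to $(g(\theta_j))_{j\le p}$. It only has to be accurate in the directions of the lists that the algorithm tends to produce. We learn it along a sequence of slightly noisier copies of the data. Put
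\[
B=\big\lceil\sqrt{s/F}\big\rceil,\qquad t=\frac1{2BF},\qquad R_i=R+itR^2\quad(0\le i\le B).
\]
Adding $\sqrt t\,R\eta$, with an independent $\eta\sim N(0,I_p)$, turns $N(\theta,R_{i-1})$ into $N(\theta,R_i)$. In the regression, this adds a small independent Gaussian perturbation to each entry of $X^\top y$.

Let $\Psi_i=I_p$ under Assumption~\ref{as:tune}(a), and $\Psi_i=(I_p+itR)^{-1/2}$ under (b). Define $f_i(z)\in\{0,1\}^p$ and $U_i(z)\in\RR^p$ by
\begin{align}
f_{ij}(z)&=1\{j\in L_k(\Psi_iz),\ |z_j|\le A\},\nonumber\\
U_i(z)&=\sum_{j=1}^p\sum_{a\in\mathcal A}c_a\,e^{az_j-a^2(R_i)_{jj}/2}\,f_{ij}(z-aR_ie_j)\,f_i(z-aR_ie_j).\label{eq:U}
\end{align}
The vector $U_i$ is an observable substitute for $f_i\sum_jf_{ij}\,g(\theta_j)$, that is, for the list multiplied by its unknown count.

\begin{definition}[Mirror audit]\label{def:audit}
Let $H_B\equiv\one$, and for $i=B,\dots,1$ let
\begin{equation}\label{eq:rec}
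H_{i-1}(z)=\E_\eta\,G_i(z+\sqrt t\,R\eta),\qquad G_i=H_i+\frac1k\big(U_i-f_if_i^\top H_i\big).
\end{equation}
The ideal audit is $\hFD^\circ(k)=B^{-1}\sum_{i=1}^B(f_i^\top H_i)(\Psi_i^{-1}Z)$.
\end{definition}

The recursion \eqref{eq:rec} is affine in $H_i$, so its nested expectations can be simulated along single paths. Algorithm~\ref{alg:audit} does this. Each path calls the ranking algorithm at most $1+2mpB$ times. With the default constants, the total number of calls is $O(mp^{9/4})$.

\begin{algorithm}[ht]
\caption{Mirror audit of a top-$k$ list.}\label{alg:audit}
\begin{enumerate}
\item Repeat independently, $M=\lceil4p^2/F^2\rceil$ times:
\begin{enumerate}
\item Draw $i$ uniformly from $\{1,\dots,B\}$ and set $z^{(i)}=\Psi_i^{-1}Z$.
\item For $l=i+1,\dots,B$, set $z^{(l)}=z^{(l-1)}+\sqrt t\,R\eta_l$ with a fresh $\eta_l\sim N(0,I_p)$.
\item Set $v=\one$. For $l=B,B-1,\dots,i+1$, update
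\[
v\leftarrow v+\frac1k\Big\{U_l(z^{(l)})-f_l(z^{(l)})f_l(z^{(l)})^\top v\Big\}.
\]
\item Record $f_i(z^{(i)})^\top v$.
\end{enumerate}
\item Return the average $\hFD(k)$ of the $M$ recorded values.
\end{enumerate}
\end{algorithm}

\section{Mirror Audits for High Dimensional Regression}

\subsection{Literature on high-dimensional inference}

When $p>n$, the coefficients are not identified without further information. FDR control by the debiased Lasso assumes fewer than about $\sqrt n$ signals (Javanmard and Javadi, 2019). The high-dimensional Gaussian mirror assumes that the Lasso retains every signal, and then uses the selective pivots of Lee et al.\ (2016). Ota (2027) shows that intervals based on these pivots are inflated by a factor of order $\sqrt n$ in proportional dimensions. Model-X knockoffs assume instead that the law of the covariates is known. We follow this last route, with Gaussian covariates.

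\subsection{Reduction to a Gaussian vector}

\begin{assumption}\label{as:hd}
The $n$ observations are i.i.d. The covariate vector $x$ is $N(0,\Sigma)$, with $\Sigma$ known and invertible. Given $x$, the response has density $\ell(y,x^\top\beta)$ with respect to a fixed measure. The function $\log\ell(y,\cdot)$ is twice continuously differentiable, with second derivative in $[-c_0,0]$. A number $\Upsilon\ge(1+c_0\beta^\top\Sigma\beta)^{1/2}$ is known.
\end{assumption}

The function $\ell$ need not be known, and neither $p/n$ nor the number of signals is restricted. Linear regression has $c_0=\sigma^{-2}$, and logistic regression has $c_0=1/4$.

In this section, let $\Omega=\Sigma^{-1}$, and define $D$ and $R$ from $\Omega$ as before. Let $w\in\RR^n$ be the centered response scaled to unit length, or a fixed unit vector if the response is constant. Put
\[
Z=D^{-1}\Omega X^\top w,\qquad W=\big(y,\ (I_n-ww^\top)X\big).
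\]
Since $X=(I_n-ww^\top)X+w(\Sigma DZ)^\top$, the algorithm can again be rerun at any value of $Z$. The shift $Z\pm aRe_j$ now adds $\pm a\Omega_{jj}^{-1/2}w$ to the $j$-th column of $X$ and leaves the other columns unchanged.

\begin{lemma}\label{lem:hd}
Suppose Assumption~\ref{as:hd} holds, and let $\kappa=\|R\|_{\op}$. There is a scalar $\lambda$, determined by $W$ and the model, with the following properties, where $\theta=\lambda D^{-1}\beta$.
\begin{enumerate}
\item[(i)] The density of $Z$ given $W$ is at most $\Upsilon$ times the density of $N(\theta,R)$.
\item[(ii)] With probability at least $1-2\Upsilon e^{-n/7}$, Assumption~\ref{as:tune}(b) holds with $s=4\kappa n$ and $F=2\kappa\sqrt n$.
\end{enumerate}
\end{lemma}

This $\theta$ is the one used in \eqref{eq:FDh}. The proof shows that $\lambda\varrho=w^\top X\beta/\varrho+O_P(1)$ for bounded $\Upsilon$, where $\varrho^2=\beta^\top\Sigma\beta$. Thus $\theta_j$ is of order $\sqrt n\,\beta_j/(\varrho\,\Omega_{jj}^{1/2})$ when the sample correlation between $y$ and $X\beta$ stays away from zero. Algorithm~\ref{alg:audit} applies without change.

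\section{Theoretical Properties of the Mirror Audit}

Let $P_i=N(\theta,R_i)$, let $\E_i$ denote integration against $P_i$, and put $\gamma=(g(\theta_j))_{j\le p}$. The first lemma says that the error of $U_i$ can be detected only by rapidly varying test functions.

\begin{lemma}\label{lem:mirror}
Suppose Assumption~\ref{as:tune} holds and $N\le k\le p$. Put $d_i=(U_i-f_if_i^\top\gamma)/k$. Then $|U_i|\le\Gamma p\sqrt k$ everywhere. For every bounded $C^1$ map $\varphi:\RR^p\to\RR^p$ with bounded derivative,
\[
\big|\E_i\,\varphi^\top d_i\big|\le\Gamma\,\big(\E_i\|(\nabla\varphi)R\|_{\Fr}^2\big)^{1/2}.
\]
\end{lemma}

The second lemma says that, after averaging over one small Gaussian perturbation, this error has a fixed additive cost. No regularity of $\chi$ is required, which is why the ranking algorithm can be arbitrary.

\begin{lemma}\label{lem:avg}
Under the conditions of Lemma~\ref{lem:mirror}, let $1\le i\le B$, let $\chi:\RR^p\to\RR^p$ be bounded and measurable, and put $\psi(z)=\E_\eta(\chi+d_i)(z+\sqrt t\,R\eta)$. Then
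\[
\E_{i-1}|\psi|^2\le\E_i|\chi|^2+\Gamma^2/t.
\]
\end{lemma}

Whenever the current scores miscount the list, the update \eqref{eq:rec} moves them closer to the truth. Their initial squared error is at most $s/h^2$, so they cannot miscount badly at many of the $B$ noise levels. The total added noise is small enough that accuracy at these levels implies accuracy on the original data. This gives the main result.

\begin{theorem}\label{thm:main}
Consider the model of Section~2, with $\Upsilon=1$, or the model of Section~3. Let $h\in(0,1]$ and $N\le k\le p$. For every ranking algorithm, whenever Assumption~\ref{as:tune} holds, the output of Algorithm~\ref{alg:audit} satisfies
\[
\E\big[\Err(k)\mid W\big]\le4\Upsilon\Gamma\sqrt{kN}.
\]
\end{theorem}

For $k<N$ we set $\hFD(k)=0$, and the bound holds trivially. If $h\sqrt{\log p}\to\infty$, then $\Gamma=p^{o(1)}$. For bounded $\Upsilon$, the relative error $\Err(k)/k$ then vanishes at a polynomial rate when $k\ge Np^\delta$, for any fixed $\delta>0$. The same is true for $h=C_\delta(\log p)^{-1/2}$ with $C_\delta$ large. Three cases are of particular interest.
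\begin{enumerate}
\item[(i)] \emph{Fixed design, arbitrary $\beta$.} The default constants give $N\le2(p\|R\|_{\Fr})^{1/2}$, which yields \eqref{eq:headline}. If $\|R\|_{\op}$ is bounded, then $N=O(p^{3/4})$.
\item[(ii)] \emph{Fixed design, sparse $\beta$.} Suppose $\|R\|_{\op}$ is bounded and there are known to be at most $s$ signals, each with $|\theta_j|=O(\sqrt{\log p})$. Version (b) gives $N=O(s^{3/4}\sqrt{\log p})$. Lists of length comparable to $s$ are covered whenever $s$ grows like a positive power of $p$.
\item[(iii)] \emph{High dimensions.} Lemma~\ref{lem:hd} gives $N\le5\kappa n^{3/4}$ without any sparsity. Here $\kappa$ is at most the condition number of $\Sigma$.
\end{enumerate}

We next ask which restrictions are necessary. In the model of Section~2, define
\[
\mathcal R(R,k,h)=\sup_{\text{algorithms}}\ \inf_{\hFD}\ \sup_{\beta}\ \E\,\Err(k).
\]
The infimum is over all estimators, which may depend on the algorithm and use unlimited computation.

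\begin{theorem}\label{thm:iff}
Fix $h\in(0,1]$ and consider any sequence of full-rank designs with $p\to\infty$. Then
\[
\max_{k\le p}\mathcal R(R,k,h)=o(p)\quad\text{if and only if}\quad\sum_{j,l}|R_{jl}|=o(p^2).
\]
When the condition holds, the mirror audit with the default constants has error $o(p)$, uniformly over algorithms, $k$ and $\beta$. When it fails, the conclusion already fails for lists that do not depend on the data.
\end{theorem}

For $j\ne l$, $-R_{jl}$ is the partial correlation of columns $j$ and $l$ given the others. The last sentence of the theorem has a consequence that we did not expect. If a design allows the nulls in every fixed list to be counted to within $o(p)$, then it allows the same for every data-dependent list.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $k_0$ for which the following hold.
\begin{enumerate}
\item[(a)] If $h\le1/2$, $s\le p$ and $k_0\le k\le s^{2/3}$, then $\mathcal R(I_p,k,h)\ge ck$. This remains true if $\theta$ is known to lie in $\{0,1\}^p$ and to have at most $s$ nonzero entries.
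\item[(b)] If $p\ge k_0$ and $h\le\frac14(\log p)^{-1/2}$, then $\mathcal R(I_p,p,h)\ge cp$.
\end{enumerate}
\end{theorem}

Part (b) is the classical deconvolution barrier, included to show that our resolution has the right order. Part (a) is a cost of adaptivity. Its proof uses a random code at channel capacity, in the manner of Polyanskiy et al.\ (2010).

\section{Confidence Bounds and FDR Control}

Fix $q,\alpha\in(0,1)$ and a set $\mathcal K$ of integers in $[N,p]$. Run Algorithm~\ref{alg:audit} for each $k\in\mathcal K$, and put
\[
\Delta_k=\frac{4\Upsilon\Gamma|\mathcal K|}{\alpha}\sqrt{kN},\qquad
\hat k=\max\big\{k\in\mathcal K:\ \hFD(k)+\Delta_k\le qk\big\}.
\]
Select $L_{\hat k}$, with $\hat k=0$ if the set is empty. Let $\alpha_0$ be the probability that Assumption~\ref{as:tune} fails. It is zero for the default constants, and at most $2\Upsilon e^{-n/7}$ for those of Lemma~\ref{lem:hd}.

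\begin{theorem}\label{thm:fdr}
In either model and for every ranking algorithm, there is an event of probability at least $1-\alpha-\alpha_0$ on which the following hold.
\begin{enumerate}
\item[(a)] For all $k\in\mathcal K$,
\[
\FD(k)\le\hFD(k)+\Delta_k\le\FD_h(k)+2\Delta_k.
\]
In particular, the FDP of $L_{\hat k}$ is at most $q$.
\item[(b)] Fix $\delta>0$ and let $k_*\ge Np^\delta$. Take $h=(\log p)^{-1/3}$ and $\alpha=1/\log p$, and let $\mathcal K$ consist of the integers $\lceil k_*(1+\alpha)^l\rceil\le p$, $l=0,1,\dots$. Put $\nu=\#\{j:\beta_j\ne0,\ |\theta_j|\le\sqrt h\}$. If $p\ge p_0(\delta,\Upsilon)$, then
\[
\hat k\ge\frac{k}{1+\alpha}\quad\text{for every } k\ge k_*\text{ such that }\FD(k)+\nu\le(q-2h)k.
\]
\end{enumerate}
Consequently, $\mathrm{FDR}\le q+\alpha+\alpha_0$ at every sample size.
\end{theorem}

Running the procedure at level $q-\alpha-\alpha_0$ gives $\mathrm{FDR}\le q$. In the model of Section~2, this holds for every full-rank design and every $\beta$.

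Part (b) is the comparison with the oracle. Suppose the oracle's list is longer than $k_*$, and the number $\nu$ of vanishingly small signals is negligible relative to its length. Then the audit retains all but a vanishing fraction of the oracle's list at level $q-o(1)$. The comparison holds on the realized data, and it requires no limit theory for the algorithm. It applies equally to the cross-validated Lasso, to a neural network, and to posterior probabilities under a prior that may be wrong.

\section{Discussion}

Mirror and knockoff statistics use perturbations to create a symmetry, and the ranking must be designed to respect it. The results above show that the ranking and the assessment of its errors can be separated. Under weak dependence, the ability to rerun an algorithm is enough to count the false discoveries in its long lists.

Known $\sigma$ in Section~2 is not essential for the asymptotic conclusions. If $n-p\ge cp$ for a fixed $c>0$, the residual estimate satisfies $\hat\sigma/\sigma=1+O_P(p^{-1/2})$. Given $W$, the law of the studentized $Z$ is then contiguous to $N(\sigma\theta/\hat\sigma,R)$. With the default constants, statements that hold with probability tending to one therefore carry over.

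The results fall short in three ways. First, they concern what is possible as the dimension grows. The constant $\Gamma$ is far too large for $\Delta_k$ to be informative at realistic sizes, and we report no numerical study. Second, we have not determined the shortest list that can be audited for every algorithm. For orthogonal designs it lies between $p^{2/3}$ and $p^{3/4+o(1)}$. Third, for $p>n$ we need Gaussian covariates with known covariance.

\section{Appendix}
\subsection{Proofs}

{\noindent\bf Proof of Lemma~\ref{lem:kernel}.}
Since $m$ is odd, $g$ is a nonnegative even polynomial of degree $2(m-1)$ in $u$. Writing $u=(\xi-\xi^{-1})/2$ with $\xi=e^{x/(mh)}$ gives the stated expansion, with $2m-1$ terms.

For complex $u$ with $|u|=1$, the formula $2T_m(u)=(u+\sqrt{u^2-1})^m+(u-\sqrt{u^2-1})^m$ gives $|T_m(u)/u|\le(1+\sqrt2)^m$. By the maximum principle, this holds for $|u|\le1$, and hence whenever $|\xi|=1$. Cauchy's estimate gives $|c_a|\le(1+\sqrt2)^{2m}/m^2$. Because $A/h\ge8$, we have $m\le3.25A/h$. Therefore $\sum_a|c_a|\le(1+\sqrt2)^{2m}\le e^{6A/h}$.

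If $|x|\le2A$, then $|x|/(mh)\le2/3$, so $|x|/(mh)\le|u|\le1.1|x|/(mh)<1$. With $u=\sin\omega$,
\[
g(x)=\frac{\sin^2m\omega}{m^2\sin^2\omega}=1-\frac2{m^2}\sum_{r,r'=1}^m\sin^2\big((r-r')\omega\big).
\]
These two expressions give $g(x)\le\min(1,h^2/x^2)$. The inequality $|\sin l\omega|\le|l||u|$, for integer $l$, gives $g(x)\ge1-m^2u^2/3\ge1-x^2/h^2$.\qed

\bigskip
{\noindent\bf Proof of Lemma~\ref{lem:hd}.}
If $\beta=0$, then $Z\sim N(0,R)$ given $W$, and there is nothing to prove. Otherwise put $\varrho^2=\beta^\top\Sigma\beta$ and $\xi=X^\top w$. For fixed $y$ the vector $w$ is fixed, and the Gaussian density of $X$ factors over $(I_n-ww^\top)X$ and $\xi$. Hence the density of $\xi$ given $W$ is proportional to $\exp\{-\xi^\top\Omega\xi/2-V(\beta^\top\xi)\}$, where
\[
V(x)=-\sum_{i=1}^n\log\ell\big(y_i,\ [(I_n-ww^\top)X\beta]_i+w_ix\big),\qquad0\le V''\le c_0.
\]
Let $\lambda$ be the unique solution of $\lambda+V'(\lambda\varrho^2)=0$. Taylor's formula gives
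\[
V(x)=V(\lambda\varrho^2)-\lambda(x-\lambda\varrho^2)+V_1(x),\qquad0\le V_1(x)\le c_0(x-\lambda\varrho^2)^2/2.
\]
The conditional law of $\xi$ is thus $N(\lambda\Sigma\beta,\Sigma)$ reweighted by $e^{-V_1(\beta^\top\xi)}\le1$. The normalizing constant is at least $(1+c_0\varrho^2)^{-1/2}\ge1/\Upsilon$. Since $Z=D^{-1}\Omega\xi$, this proves (i).

Let $S=w^\top X\beta/\varrho$. By (i), $P(|S-\lambda\varrho|>x)\le\Upsilon e^{-x^2/2}$. Also $S^2\le|X\beta|^2/\varrho^2\sim\chi_n^2$, which exceeds $2n$ with probability at most $(2/e)^{n/2}\le e^{-n/7}$. Taking $x=(2-\sqrt2)\sqrt n$ shows that $\theta^\top R^{-1}\theta=\lambda^2\varrho^2\le4n$ with probability at least $1-2\Upsilon e^{-n/7}$. On this event $|\theta|^2\le4\kappa n$ and $\theta^\top R\theta\le4\kappa^2n$.\qed

\bigskip
{\noindent\bf Proof of Lemma~\ref{lem:mirror}.}
Let $z\sim P_i$, and write $\varepsilon=z-\theta$, $f=f_i$, $r_j=R_ie_j$, $\tau_j^2=(R_i)_{jj}$ and $b=2/h$. In this proof, $f_j$ is the $j$-th coordinate of $f$. Since $it\|R\|_{\op}\le1/2$, we have $\tau_j^2\le3/2$, and so $\E e^{\varepsilon_j^2/4}\le2$. Since $A\ge4b$, we have $2b(x-A)\le(x^2-A^2)/4$ for $x\ge A$. Together with $pe^{-A^2/4}\le N$, these facts give
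\begin{equation}\label{eq:tail}
\sum_jP(|\varepsilon_j|>A)\le2N,\qquad
\sum_j\E\big[e^{2b|\varepsilon_j|}1\{|\varepsilon_j|>A\}\big]\le2Ne^{2bA}.
\end{equation}

A term of \eqref{eq:U} vanishes unless $|z_j-a\tau_j^2|\le A$. In that case its exponential factor is at most $e^{bA+3b^2/4}\le e^{3A/h}$. Since $|f|\le\sqrt k$, Lemma~\ref{lem:kernel} gives $|U_i|\le\Gamma p\sqrt k$.

Under $P_i$, the Gaussian shift formula reads
\begin{equation}\label{eq:shift}
\E\,\Phi(z+ar_j)=\E\big[\Phi(z)\,e^{a\varepsilon_j-a^2\tau_j^2/2}\big].
\end{equation}
Apply it to each term of $U_i$, and subtract $f_if_i^\top\gamma$ using $\gamma_j=\sum_ac_ae^{a\theta_j}$. This gives
\begin{align}
k\,\E_i\,\varphi^\top d_i
&=\sum_ac_a\sum_je^{a\theta_j}\,\E\big[f_j(z)\,f(z)^\top\{\varphi(z+ar_j)-\varphi(z)\}\big]\nonumber\\
&=\sum_ac_a\int_0^a\sum_je^{a\theta_j}\,\E\big[f_j(z)\,f(z)^\top\nabla\varphi(z+ur_j)\,r_j\big]\,du.\label{eq:int}
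\end{align}
Fix $a$, and fix $u$ between $0$ and $a$. By \eqref{eq:shift} with $-u$ in place of $a$,
\[
\E\big[e^{-u\varepsilon_j-u^2\tau_j^2/2}\,|\nabla\varphi(z+ur_j)r_j|^2\big]=\E|\nabla\varphi(z)r_j|^2.
\]
By the Cauchy--Schwarz inequality, the absolute value of the integrand in \eqref{eq:int} is therefore at most
\[
\sqrt k\,\Big(\sum_j\E\big[f_j(z)\,e^{2a\theta_j+u\varepsilon_j+u^2\tau_j^2/2}\big]\Big)^{1/2}\big(\E_i\|(\nabla\varphi)R_i\|_{\Fr}^2\big)^{1/2}.
\]
When $f_j(z)=1$, we have $2a\theta_j+u\varepsilon_j=2az_j-(2a-u)\varepsilon_j\le2bA+2b|\varepsilon_j|$. Split according to whether $|\varepsilon_j|\le A$, and use $\sum_jf_j\le k$, \eqref{eq:tail} and $N\le k$. The sum over $j$ is then at most $3ke^{4bA+3b^2/4}$. Moreover, $R_i=R(I_p+itR)$ implies $\|(\nabla\varphi)R_i\|_{\Fr}\le\frac32\|(\nabla\varphi)R\|_{\Fr}$. The claimed inequality thus holds with the constant
\[
e^{6A/h}\cdot b\cdot\tfrac32\sqrt3\,e^{2bA+3b^2/8}=\frac{3\sqrt3}h\exp\Big(\frac{10A}h+\frac3{2h^2}\Big).
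\]
This is at most $\Gamma$, because $A/h\ge8/h^2$.\qed

\bigskip
{\noindent\bf Proof of Lemma~\ref{lem:avg}.}
Let $z'\sim P_{i-1}$ and $z=z'+\sqrt t\,R\eta$, so that $z\sim P_i$ and $\psi(z')=\E[(\chi+d_i)(z)\mid z']$. Put $J=R_{i-1}R_i^{-1}$. This matrix is symmetric, commutes with $R$, and has eigenvalues in $(0,1)$. Given $z$, the law of $z'$ is $N(\theta+J(z-\theta),tJR^2)$. We may therefore write
\[
z'=\theta+J(z-\theta)+\sqrt t\,J^{1/2}R\eta',
\]
with $\eta'\sim N(0,I_p)$ independent of $z$.

Define $\varphi(z)=\E[\psi(z')\mid z]$. Since $\psi$ is bounded, $\varphi$ is bounded and smooth with bounded derivative. Differentiating the Gaussian density gives
\[
\nabla\varphi(z)\,R=t^{-1/2}\,\E\big[\psi(z')\eta'^\top\mid z\big]\,J^{1/2}.
\]
Bessel's inequality for the orthonormal functions $1,\eta_1',\dots,\eta_p'$ yields the Gaussian reverse Poincar\'e inequality
\[
t\,\|\nabla\varphi(z)R\|_{\Fr}^2\le\E\big[|\psi(z')|^2\mid z\big]-|\varphi(z)|^2.
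\]
Put $Q=\E_{i-1}|\psi|^2$ and $Q_1=\E_i|\varphi|^2$. Conditioning first on $z'$ and then on $z$ gives
\[
Q=\E\big[\psi(z')^\top(\chi+d_i)(z)\big]=\E_i\,\varphi^\top\chi+\E_i\,\varphi^\top d_i.
\]
By Lemma~\ref{lem:mirror} and two applications of the Cauchy--Schwarz inequality,
\[
Q\le Q_1^{1/2}(\E_i|\chi|^2)^{1/2}+(Q-Q_1)^{1/2}\,\Gamma t^{-1/2}\le Q^{1/2}\big(\E_i|\chi|^2+\Gamma^2/t\big)^{1/2}.
\]
The lemma follows.\qed

\bigskip
{\noindent\bf Proof of Theorem~\ref{thm:main}.}
Condition on $W$. By Lemma~\ref{lem:hd}(i), it suffices to treat $Z\sim N(\theta,R)$ and $\Upsilon=1$. Lemma~\ref{lem:mirror} and induction show that all the functions $H_i$ are bounded.

\emph{Step 1: decrease of the squared error.} Put $\gamma_j^\circ=g(\theta_j)1\{|\theta_j|\le2A\}$, and define
\[
v_i=H_i-\gamma^\circ,\qquad x_i=f_i^\top v_i,\qquad\zeta_i=f_i^\top(\gamma-\gamma^\circ).
\]
Then $G_i-\gamma^\circ=\chi_i+d_i$, where $\chi_i=v_i-f_i(x_i-\zeta_i)/k$. Since $|f_i|^2\le k$,
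\[
|\chi_i|^2\le|v_i|^2-\frac{2x_i(x_i-\zeta_i)}k+\frac{(x_i-\zeta_i)^2}k=|v_i|^2-\frac{x_i^2-\zeta_i^2}k.
\]
Lemma~\ref{lem:avg} now gives
\[
\E_{i-1}|v_{i-1}|^2\le\E_i|v_i|^2-\frac{\E_ix_i^2-\E_i\zeta_i^2}k+\frac{\Gamma^2}t.
\]
Summing over $i=1,\dots,B$, we obtain
\begin{equation}\label{eq:energy}
\frac1B\sum_{i=1}^B\E_ix_i^2\le\frac{k|\one-\gamma^\circ|^2}B+\frac{k\Gamma^2}t+\max_i\E_i\zeta_i^2.
\end{equation}

\emph{Step 2: the three terms.} Lemma~\ref{lem:kernel} gives $(1-\gamma_j^\circ)^2\le\min(1,\theta_j^2/h^2)$. Hence $|\one-\gamma^\circ|^2\le s/h^2\le\Gamma^2s$. Since $s/B\le N$, the first term is at most $\Gamma^2kN$. Since $1/t=2BF\le2N$, the second is at most $2\Gamma^2kN$.

For the third term, use the notation $\varepsilon=z-\theta$ and $b=2/h$ of \eqref{eq:tail}. If $f_{ij}(z)=1$ and $|\theta_j|>2A$, then $|\varepsilon_j|>A$ and $g(\theta_j)\le e^{6A/h+bA+b|\varepsilon_j|}$. The Cauchy--Schwarz inequality and \eqref{eq:tail} give
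\[
\E_i\zeta_i^2\le k\,e^{12A/h+2bA}\cdot2Ne^{2bA}=2kNe^{20A/h}\le\Gamma^2kN.
\]
The right side of \eqref{eq:energy} is therefore at most $4\Gamma^2kN$.

\emph{Step 3: counting errors at the noisy levels.} Let $\mathcal I_i(z)$ be the interval $[\FD,\FD_h]$ of the list $L_k(\Psi_iz)$. Let $V_i(z)$ count the null variables in this list with $|z_j|>A$. By Lemma~\ref{lem:kernel}, $\FD-V_i\le f_i^\top\gamma^\circ\le\FD_h$. Thus
\[
\rho_i:=\mathrm{dist}(f_i^\top H_i,\mathcal I_i)\le|x_i|+V_i.
\]
By \eqref{eq:tail}, $\E_iV_i^2\le k\,\E_iV_i\le2kN$. Consequently,
\begin{equation}\label{eq:noisy}
\Big(\frac1B\sum_{i=1}^B\E_i\rho_i^2\Big)^{1/2}\le(2\Gamma+\sqrt2)\sqrt{kN}.
\end{equation}

\emph{Step 4: return to the original data.} Let $\tilde P_i$ be the law of $\Psi_i^{-1}Z$, and put $C_i=\E_i(d\tilde P_i/dP_i)^2$. Under Assumption~\ref{as:tune}(a), $\tilde P_i=N(\theta,R)$. If $\mu_1,\dots,\mu_p$ are the eigenvalues of $R$, then
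\[
C_i=\prod_{l=1}^p\Big\{1-\Big(\frac{it\mu_l}{1+it\mu_l}\Big)^2\Big\}^{-1/2}\le\big\{1-(it)^2\|R\|_{\Fr}^2\big\}^{-1/2}\le\frac2{\sqrt3}.
\]
Under (b), $\tilde P_i=N((I_p+itR)^{1/2}\theta,R_i)$. Since $\sqrt{1+x}-1\le x/2$,
\[
C_i\le\exp\{(it)^2\theta^\top R\theta/4\}\le e^{1/16}\le2/\sqrt3.
\]
For every $i$, the interval $\mathcal I_i(\Psi_i^{-1}Z)$ is that of the actual list $L_k(Z)$. The distance to an interval is a convex function. By the Cauchy--Schwarz inequality and \eqref{eq:noisy}, the expected error of $\hFD^\circ(k)$ is therefore at most
\[
\frac1B\sum_{i=1}^B\big(C_i\,\E_i\rho_i^2\big)^{1/2}\le3\Gamma\sqrt{kN}.
\]

\emph{Step 5: simulation error.} In Algorithm~\ref{alg:audit}, let $v^{(l)}$ be the value of $v$ after the levels above $l$ have been processed. The update is affine and the increments are independent. Backward induction gives $\E[v^{(l)}\mid Z,i,z^{(i)},\dots,z^{(l)}]=H_l(z^{(l)})$ for $l\ge i$. Hence each recorded value has mean $\hFD^\circ(k)$ given $Z$.

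The matrices $I_p-f_lf_l^\top/k$ are contractions, and $|U_l|\le\Gamma p\sqrt k$. So each recorded value is at most $\sqrt{kp}+B\Gamma p\le2B\Gamma p$ in absolute value. The conditional standard deviation of their average is at most
\[
2B\Gamma p/\sqrt M\le\Gamma BF\le\Gamma N\le\Gamma\sqrt{kN}.
\]
Adding this to the bound in Step~4 completes the proof.\qed

\bigskip
{\noindent\bf Proof of Theorem~\ref{thm:iff}.}
Since $\|R\|_{\Fr}^2\le\sum_{j,l}|R_{jl}|\le p\|R\|_{\Fr}$, the condition is equivalent to $\|R\|_{\Fr}=o(p)$. If it holds, the default constants give $N=o(p)$ and $\log\Gamma=O(\sqrt{\log(p/N)})$. Hence $4\Gamma\sqrt{pN}=o(p)$, and Theorem~\ref{thm:main} applies.

If it fails, then $\|R\|_{\Fr}\ge cp$ along a subsequence, for some $c>0$. Some index $j$ has $\sum_lR_{jl}^2\ge c^2p$. The fixed list $L=\{l:|R_{jl}|\ge c/2\}$ then has length $k\ge3c^2p/4$. At $\theta=0$ it has $\FD(k)=k$. At $\theta=(4h/c)Re_j$ it has $\FD_h(k)\le k/4$. The two Gaussian laws are at Mahalanobis distance $4h/c$, so the minimum of their densities integrates to $P(|N(0,1)|>2h/c)$. For any estimator, the two expected errors therefore add up to at least $(3k/4)P(|N(0,1)|>2h/c)$. This is of order $p$.\qed

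\bigskip
{\noindent\bf Proof of Theorem~\ref{thm:lower}.}
(a) Form $\lfloor s/(8k)\rfloor\ge\sqrt k/16$ disjoint blocks of $8k$ coordinates, and set $\theta_j=0$ elsewhere. We first construct a prior for one block. Let $\pi$ be the uniform law on $\{0,1\}^{8k}$, let $\phi$ be the standard Gaussian density on $\RR^{8k}$, and put
\[
\iota(u,z)=\log\frac{\phi(z-u)}{\int\phi(z-u')\,\pi(du')}.
\]
If $u\sim\pi$ and $z\sim N(u,I)$, then $\iota(u,z)$ is a sum of $8k$ i.i.d.\ nondegenerate variables with finite third moment and mean $I_0>0$. Put $K=\lceil e^{8kI_0}\rceil$. By the Berry--Esseen theorem, there are absolute constants $C,c_1>0$ such that, for large $k$, the event
\begin{equation}\label{eq:window}
1\le e^{\iota(u,z)}/K\le C
\end{equation}
has probability at least $2c_1/\sqrt k$. Each coordinate satisfies $u_j=0$ and $z_j>1/2$ with probability more than $0.15>1/8$. So, except with probability exponentially small in $k$,
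\begin{equation}\label{eq:many}
\#\{j:u_j=0,\ z_j>1/2\}\ge k.
\end{equation}

Draw a codebook $u^1,\dots,u^K$ independently from $\pi$, and use the prior $\frac12\pi+\frac1{2K}\sum_r\delta_{u^r}$. Call $z$ \emph{good} if some $u^r$ satisfies \eqref{eq:window}, \eqref{eq:many} and $\sum_{r'\ne r}e^{\iota(u^{r'},z)}\le2K$. When $z$ is generated from $u^r$, the other codewords are independent of $(u^r,z)$, and each $e^{\iota(u^{r'},z)}$ has conditional mean one. By Markov's inequality, the last condition holds with conditional probability at least $1/2$. On average over the codebook, $z$ is thus good with probability at least $c_1/(4\sqrt k)$. Fix a codebook that attains this value, and use its prior independently in all the blocks. Then some block is good with probability at least an absolute constant $c_2>0$.

The algorithm takes the first good block and the first qualifying codeword $u^r$, and it ranks first $k$ of the coordinates counted in \eqref{eq:many}. If no block is good, it returns a fixed ordering. In the chosen block, the posterior weights of the component $\pi$ and of the codewords $u^{r'}$ are proportional to $1$ and $e^{\iota(u^{r'},z)}/K$. Hence $\pi$ and $u^r$ each have posterior probability at least $1/(3+C)$.

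Under $u^r$, $\FD(k)=k$. Under the component $\pi$, the listed coordinates are independent a posteriori, and each equals one with probability above $1/2$. With probability at least $1/2$, at least half of them equal one, and then $\FD_h(k)\le5k/8$. Every estimator therefore has Bayes risk at least $3c_2k/\{16(3+C)\}$.

(b) Put $\delta=(\log p)^{-1/2}$, and let $\omega(x)=\{\sin(\pi x/2\delta)/(\pi x/2\delta)\}^2$, where $\pi$ is now the usual constant. This function has integral $2\delta$, and its Fourier transform vanishes outside $(-\pi/\delta,\pi/\delta)$. Let $\nu_0$ and $\nu_1$ put mass $\omega(x)/2$ on the points $x$ of $\delta\mathbb Z$ and $\delta(\mathbb Z+\frac12)$, respectively. By Poisson summation, these are probability measures whose characteristic functions agree on $[-\pi/\delta,\pi/\delta]$.

By Fourier inversion, the densities of their convolutions with $N(0,1)$ differ by at most $e^{-\pi^2/(2\delta^2)}\le p^{-4}$. Each convolution has mass $O(p^{-2})$ outside $[-p^2,p^2]$. The laws of $Z$ under the priors $\nu_0^{\otimes p}$ and $\nu_1^{\otimes p}$ are therefore within $O(1/p)$ in total variation. Under the first prior, $\FD(p)\sim\mathrm{Binomial}(p,1/2)$. Under the second, every $|\theta_j|\ge\delta/2\ge2h$, so $\FD_h(p)\le p/4$. One of the two Bayes risks is thus at least $(1/8-o(1))p$.\qed

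\bigskip
{\noindent\bf Proof of Theorem~\ref{thm:fdr}.}
Theorem~\ref{thm:main}, Markov's inequality and a union bound show that $\Err(k)\le\Delta_k$ for all $k\in\mathcal K$, with probability at least $1-\alpha-\alpha_0$. This gives (a). The FDR bound follows because the FDP never exceeds one.

For (b), we have $\log\Gamma=O((\log p)^{5/6})$ and $|\mathcal K|=O(\log^2p)$. Hence $2\Delta_{k'}\le p^{-\delta/3}k'$ for all $k'\in\mathcal K$ when $p$ is large. Let $k$ be as in the statement. A listed signal with $|\theta_j|>\sqrt h$ contributes at most $h$ to \eqref{eq:FDh}, so
\[
\FD_h(k)\le\FD(k)+\nu+hk\le(q-h)k.
\]
Choose $k'\in\mathcal K$ with $k/(1+\alpha)\le k'\le k$. The lists are nested, so $\FD_h(k')\le\FD_h(k)\le(q-h+\alpha)k'$. By (a), for large $p$,
\[
\hFD(k')+\Delta_{k'}\le(q-h+\alpha+p^{-\delta/3})k'\le qk'.
\]
Therefore $\hat k\ge k'$.\qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

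Ahn, T., Lin, L. and Mei, S. (2022). Near-optimal multiple testing in Bayesian linear models with finite-sample FDR control. arXiv:2211.02778.

Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43.

Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Ann. Statist.} 47.

Cesa-Bianchi, N., Long, P. M. and Warmuth, M. K. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Trans. Neural Netw.} 7.

Dai, C., Lin, B., Xing, X. and Liu, J. S. (2023). False discovery rate control via data splitting. \emph{J. Amer. Statist. Assoc.} 118.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176.

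Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. \emph{J. Amer. Statist. Assoc.} 107.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50.

Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. \emph{Statist. Sci.} 26.

Guan, C. K., Ren, Z. and Apley, D. W. (2025). One-at-a-time knockoffs: controlled false discovery rate with higher power. arXiv:2502.18750.

Hidmi, L. and Weinstein, A. (2026). Empirical Bayes variable selection with Lasso statistics in the AMP framework. arXiv:2602.08486.

Javanmard, A. and Javadi, H. (2019). False discovery rate control via debiased Lasso. \emph{Electron. J. Stat.} 13.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Stat. Soc. B} 70.

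Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.} 48.

Ke, Z. T., Liu, J. S. and Ma, Y. (2024). Power of knockoff: the impact of ranking algorithm, augmented design, and symmetric statistic. \emph{J. Mach. Learn. Res.} 25.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.} 44.

Luo, Y., Fithian, W. and Lei, L. (2024). Estimating the false discovery rate of variable selection. arXiv:2408.07231.

Meah, I., Blanchard, G. and Roquain, E. (2023). False discovery proportion envelopes with $m$-consistency. arXiv:2306.07819.

Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19.

Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2024). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. \emph{Electron. J. Stat.} 18.

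Ota, H. (2027). Poisson geometry of selective inference in proportional dimensions. arXiv:2612.41785.

Polyanskiy, Y., Poor, H. V. and Verd\'u, S. (2010). Channel coding rate in the finite blocklength regime. \emph{IEEE Trans. Inform. Theory} 56.

Weinstein, A., Su, W. J., Bogdan, M., Barber, R. F. and Cand\`es, E. J. (2023). A power analysis for model-X knockoffs with $\ell_p$-regularized statistics. \emph{Ann. Statist.} 51.

Xing, X., Zhao, Z. and Liu, J. S. (2023). Controlling false discovery rate using Gaussian mirrors. \emph{J. Amer. Statist. Assoc.} 118. arXiv:1911.09761.

Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.
\par}

\end{document}
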